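# The Generalization of Stochastic Adam Is Governed by the Complexity of a Single Batch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Small batches can decide whether Adam generalizes, but the existing proof of this effect concerns a two-layer network on one synthetic data model. We give a general theory. Let $M_B$ be the expected $\ell_1$ norm of a randomly signed sum of $B$ inputs. For any bounded, suitably normalized data distribution and networks of any depth, AdamW trained on $n$ samples with batch size $B$ has generalization gap $\tilde O(M_B/n+\sqrt{B/n})$, times a factor fixed by the architecture and the weight decay. The bound holds for any number of epochs. Both terms are necessary, and the first is attained on every input distribution. We also prove that, when the signal is carried by a small set of coordinates, multi-epoch AdamW at intermediate batch sizes finds approximate KKT points of the *population* loss. For logistic regression with sparse or dense noise, the test error jumps from $0.1$ to $0.9$ as $M_B$ crosses $n$, up to a logarithmic factor.

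## 1 Introduction

Most large neural networks are trained with Adam (Kingma and Ba, 2015) or AdamW (Loshchilov and Hutter, 2019). Their coordinate-wise normalization speeds up training, but it also makes individual examples easy to memorize. Wilson et al. (2017) and Zou et al. (2023) gave problems on which full-batch Adam fits the training set and fails on test data, while gradient descent succeeds.

Tang et al. (2025) showed that the batch size can reverse this outcome. For a two-layer CNN on data with one signal coordinate and sparse noise, they obtain test error at least $1/2-o(1)$ with large batches and $o(1)$ with small ones. Their analysis follows the trajectory coordinate by coordinate and requires different examples to have disjoint noise supports. They leave open deeper networks, other kinds of data, and the roles of momentum, schedules and clipping.

In this paper we determine how the batch size controls generalization without specifying a data model. An Adam update is bounded and depends almost entirely on the last few batches. The trained weights are therefore a weighted vote of predictors, each described by a small part of the sample. This holds however complicated the trajectory is.

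Our contributions are the following.

- **A general bound.** Theorem 4.1 bounds the generalization gap of AdamW, and of Adam without weight decay, for arbitrary bounded data and networks of any depth. It needs no smoothness, convexity or convergence. With weight decay it is uniform in the number of steps.
- **Matching lower bounds.** Theorem 4.3 shows that both terms are needed, as is the dependence of the first on $\beta_2$ and $\epsilon$. For every sufficiently high-dimensional input distribution, the worst-case gap of one neuron with weight decay $\lambda$ is $\tilde\Theta(M_B/(\lambda n))$. Over all inputs in the unit $\ell_1$ ball it is $\tilde\Theta(\lambda^{-1}\sqrt{B/n})$. Thus the effective sample size is the number of steps per epoch.
- **Test performance.** Theorem 4.6 shows that AdamW approximately solves the population problem on smooth deep networks throughout a window of batch sizes. Theorem 4.7 shows that the upper end of this window, $M_B\approx n$, is a phase transition for the test error.

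Section 2 reviews earlier work, and Section 3 gives the setting. Sections 4 and 5 state the results and outline the argument. Section 6 discusses limitations. The appendices contain the proofs.

**Notation.** We write $v[j]$ for coordinate $j$ of a vector and $\|X\|_{L_q}=(\mathbb E|X|^q)^{1/q}$. The $\sigma_i$ are independent uniform signs. Unless stated otherwise, $c,C>0$ are absolute constants, and $c_\beta,C_\beta>0$ depend only on $\beta_1,\beta_2$. A tilde hides logarithmic factors. We assume $n\ge2$.

## 2 Related Work

**Generalization of adaptive methods.** Tang et al. (2025) is the closest work. General bounds have mostly come from stability. Nguyen et al. (2022) treat $\beta_1=0$. For constant $\beta_2$ their bound is exponential in the number of steps $T$, unless the weight decay exceeds an inverse power of the smallest second-moment estimate. Huang et al. (2026) prove an exponential bound for a variant without the square root, and an $O(1/n)$ bound for a modified algorithm with step size $O(1/T)$. Zhou et al. (2024) give PAC-Bayes bounds. None of these general bounds identifies the effect of the batch size.

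**Implicit bias.** Full-batch Adam favors $\ell_\infty$ margins (Zhang et al., 2024; Gronich and Vardi, 2026). Limits of full-batch AdamW are KKT points of the *training* loss on an $\ell_\infty$ ball (Xie and Li, 2024). Mini-batches change this picture (Baek et al., 2025; Li et al., 2026). We bound generalization without identifying a limit.

**Voting and compression.** Wang and Aitchison (2024) view the weights of AdamW as a moving average of updates. We combine this view with ideas from the margin theory of voting (Schapire et al., 1998), sample compression (Littlestone and Warmuth, 1986), and layer-by-layer Rademacher bounds (Bartlett and Mendelson, 2002; Neyshabur et al., 2015). Foster et al. (2019) and da Cunha et al. (2024) analyze votes over predictors trained on subsamples, for bagging and boosting. What is new here is that Adam has this structure, and that it determines the sharp dependence on $B$.

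## 3 Problem Setup

**Data model.** The training set $\mathcal S$ consists of $n$ independent examples $z_i=(x_i,y_i)$ from a distribution $\mathcal D$. The labels are arbitrary.

**Definition 3.1.** An input consists of $P$ patches $x_1,\dots,x_P\in\mathbb R^d$. Let $R,\rho\ge1$ satisfy
$$\|x_p\|_1\le R\ \text{ a.s.},\qquad \mathbb E\exp(\langle u,x_p\rangle^2/\rho^2)\le3\quad\text{for all }u\in[-1,1]^d\text{ and all }p.$$
Writing $x_{i,p}$ for patch $p$ of the $i$-th independent example, the *batch complexity* is
$$M_B=\max_p\ \mathbb E\Big\|\sum_{i=1}^B\sigma_ix_{i,p}\Big\|_1 .$$

One can always take $\rho=R$, but in high dimension $\rho$ is often much smaller. The sequence $M_B$ is nondecreasing and subadditive.

**Network model.**

**Definition 3.2.** A network is a finite directed acyclic graph. Its sources are nodes $(r,p)$ with values $a_{r,p}=\langle w_r,x_p\rangle$, and possibly one node with value $1$. Every other node computes
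$$a_v=\phi_v\Big(\sum_{e:v'\to v}\chi_e\theta_e\,a_{v'}\Big).$$
Here $\phi_v$ is 1-Lipschitz with $\phi_v(0)=0$, and $\chi_e$ is a fixed multiplier. Each $\theta_e$ is either fixed to $1$ or a trainable parameter, possibly shared between edges. One node is the output $f(\theta;x)$, where $\theta$ collects all trainable parameters, including the filters $w_r$. The depth $L$ is the largest number of edges on a path.

This includes fully connected, convolutional and residual networks. A loss $\ell(f,y)$ is *admissible* if it is 1-Lipschitz in $f$ and $\ell(0,y)$ does not depend on $y$. We write $\mathcal L_{\mathcal S}$ and $\mathcal L_{\mathcal D}$ for the training and population losses.

**Training algorithm.** The batches $I_t\subset[n]$ have size $B$ and are chosen independently of the data. Let $g_t$ be the average gradient of an admissible loss over $I_t$ at $\theta_{t-1}$. At a kink, backpropagation may use any derivative in $[-1,1]$. From a fixed $\theta_0$ and $m_0=v_0=0$, AdamW computes
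$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,$$
$$U_t=\frac{m_t}{\sqrt{v_t}+\epsilon},\qquad \theta_t=(1-\lambda\eta_t)\theta_{t-1}-\eta_tU_t. \tag{1}$$
We assume $0\le\beta_1\le\beta_2<1$, $0<\epsilon\le1$, $\lambda\ge0$, and deterministic steps $\eta_t\ge0$ with $\lambda\eta_t\le1$. The case $\lambda=0$ is Adam. Unrolling gives
$$\theta_T=\alpha_0\theta_0-\sum_{t=1}^T\alpha_tU_t,\qquad \alpha_0=\prod_{s=1}^T(1-\lambda\eta_s),\quad \alpha_t=\eta_t\prod_{s=t+1}^T(1-\lambda\eta_s). \tag{2}$$
Put $\kappa=\sqrt{(1-\beta_1)/(1-\beta_2)}$. Lemma A.1 gives $\|U_t\|_\infty\le\kappa$, so
$$\|\theta_T\|_\infty\le A:=\alpha_0\|\theta_0\|_\infty+\kappa\sum_{t=1}^T\alpha_t .$$
If $\lambda>0$, then $A\le\max\{\|\theta_0\|_\infty,\kappa/\lambda\}$ for every $T$.

Give each edge the *cap* $A|\chi_e|$ if it is trainable and $|\chi_e|$ otherwise. Give the sources $(r,p)$ the cap $A$, and the constant source the cap $1$. The *path norm* $\Pi$ is the sum, over source-to-output paths, of the product of the caps. A single neuron has $\Pi=A$. A fully connected network without biases and with multipliers $1/\text{width}$ has $\Pi=A^{L+1}$ at every width.

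Let $G\ge1$ be a deterministic bound on $|\partial\ell/\partial a_{r,p}|$ during training. Summing caps over paths always provides one, independent of $T$ when $\lambda>0$.

When $B$ divides $n$, put $N=n/B$. The *cyclic order* fixes a partition of $[n]$ into $N$ batches and repeats it.

## 4 Main Results

### 4.1 The Generalization Bound

Define
$$\Lambda=\log\frac{4nGPR^2}{\epsilon},\qquad \tau=\Big\lceil\frac{2\Lambda}{1-\beta_2}\Big\rceil,\qquad k=B\tau,\qquad \mathcal E=\frac{M_k}{n}+\rho\sqrt{\frac{kP\Lambda}{n}} .$$
The number $k$ counts the examples that Adam remembers at any moment.

**Theorem 4.1 (Generalization gap).** In the setting of Section 3, for every $T$,
$$\mathbb E\,|\mathcal L_{\mathcal D}(\theta_T)-\mathcal L_{\mathcal S}(\theta_T)|\le C\,2^L\Pi\,\mathcal E .$$
For $\delta\le1/e$, with probability at least $1-\delta$ the gap is at most
$$C\,2^L\Pi\Big[\mathcal E+\Big(\frac{R\sqrt k}{n}+\frac{\rho}{\sqrt n}\Big)\sqrt{\log(1/\delta)}\Big].$$
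The gap may be measured with any admissible loss, not necessarily the training loss.

Measuring with the ramp loss gives a bound on $\mathrm{err}_{\mathcal D}(\theta)=\mathbb P(yf(\theta;x)\le0)$.

**Corollary 4.2 (Test error).** For labels $\pm1$ and any $\gamma>0$,
$$\mathbb E\,\mathrm{err}_{\mathcal D}(\theta_T)\le\mathbb E\,\frac{\#\{i:y_if(\theta_T;x_i)<\gamma\}}{n}+\frac{C2^L\Pi\,\mathcal E}{\gamma}.$$

Since $M_k\le\tau M_B$,
$$\mathcal E\le C_\beta\Lambda\Big(\frac{M_B}{n}+\rho\sqrt{\frac{PB}{n}}\Big). \tag{3}$$
The following examples have $P=1$, $\rho=O(1)$ and independent random signs. The last column ignores logarithms.

| Input | $M_B$ | $\mathcal E$ is small when |
|---|---|---|
| one-hot token, any vocabulary | at most $B$ | $B\ll n$ |
| $s$ random entries $\pm s^{-1/2}$, with $d\ge Bs$ | $\Theta(B\sqrt s)$ | $B\ll n/\sqrt s$ |
| all entries $\pm d^{-1/2}$, with $d\ge n$ | $\Theta(\sqrt{Bd})$ | $B\ll n^2/d$ |

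The noise of Tang et al. (2025) has $s$ entries of size about $\sigma_p$, so $M_B\asymp Bs\sigma_p$. Their condition $n/B\gg s\sigma_p$ is thus an instance of $M_B\ll n$. Their further condition $n/B\gg\sqrt n$ has no counterpart here. This is a comparison of rates, since their Gaussian noise and polynomial activation must be truncated to fit Section 3.

### 4.2 Matching Lower Bounds

Here we take one neuron $f=\langle w,x\rangle$ with $w_0=0$, the cyclic order, $\lambda>0$ and a constant step $\eta$. Then $P=G=1$, $L=0$ and $\Pi\le\kappa/\lambda$. Define the long-run gap
$$\mathrm{Gap}=\liminf_{\eta\to0}\ \liminf_{T\to\infty}\ \mathbb E\,|\mathcal L_{\mathcal D}(w_T)-\mathcal L_{\mathcal S}(w_T)| .$$

**Theorem 4.3 (Lower bounds).**

(a) Take *any* bounded input distribution, independent uniform labels $\pm1$, the loss $-yf$, and $\epsilon\le M_B/(2Bd)$. Then $\mathrm{Gap}\ge c_\beta M_B/(\lambda n)$.

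(b) Let $\epsilon\le1/B$. There are a distribution with one-hot inputs and an admissible loss for which $\mathrm{Gap}\ge c_\beta\lambda^{-1}\sqrt{B/(n\log n)}$.

(c) Let $\beta_2\ge1/2$, $s\in\mathbb N$ and $\epsilon\le(1-\beta_2)/(256n^2s)$. There is a distribution with $R=2\sqrt s$ and $\rho=2$ for which the loss $-yf$ gives $\mathrm{Gap}\ge cR\lambda^{-1}\min\{1,k/n\}$.

When $\beta_1=\beta_2$ and $k\le n\le s$, part (c) matches Theorem 4.1 up to an absolute constant. It shows that no nontrivial dimension-free guarantee is possible unless $n/B\gtrsim\log(1/\epsilon)/(1-\beta_2)$. Tang et al. (2025) assume a condition of the form $n/B\gtrsim\log(1/\epsilon)$.

**Corollary 4.4 (Worst-case rates).**

(i) Fix any bounded input distribution with $\mathbb E\|x\|_1\ge\rho\sqrt n$, and let $\epsilon\le M_B/(2Bd)$. The supremum of Gap over label distributions and admissible losses lies between $c_\beta M_B/(\lambda n)$ and $C_\beta\Lambda M_B/(\lambda n)$.

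(ii) Let $\epsilon\le1/B$. The supremum over all distributions with $\|x\|_1\le1$ and admissible losses lies between $c_\beta\lambda^{-1}\sqrt{B/(n\log n)}$ and $C_\beta\Lambda\lambda^{-1}\sqrt{B/n}$. For SGD with weight decay $\lambda$, it is at most $4/(\lambda\sqrt n)$ at every batch size.

### 4.3 Test Loss and the Critical Batch Size

A small gap is useful only if training makes progress. Some structure is needed for this, since Adam can fail to converge even on convex problems (Reddi et al., 2018).

Choose $H\subset[d]$ and write $x_p=\bar x_p+\xi_p$, where $\bar x_p$ is the restriction to $H$. Let $\bar M_B$ be the batch complexity of $\bar x$, and put
$$\nu=\max_p\sup_{u\in[-1,1]^d}\mathbb E|\langle u,\xi_p\rangle| .$$
When $\nu$ is small, $\xi$ has little effect on fresh examples. Its $\ell_1$ norm can still be large enough to memorize the training set. We call all parameters *core* except the filter coordinates outside $H$, and write $d_H$ for their number.

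**Condition 4.5.**

1. The functions $\phi_v$ and $\ell(\cdot,y)$ are $C^2$, with second derivatives bounded by $1$ in absolute value. At every node, $\sum_{e:v'\to v}|\chi_e|\le\chi$.
2. $\|\bar x_p\|_1\le1$ for all $p$.
3. $\lambda>0$, $\|\theta_0\|_\infty\le1/\lambda$, and $\eta_t=\eta\le\min\{1,1/\lambda\}$. Every epoch partitions $[n]$ into $N$ batches, and $N$ divides $T$.

We measure stationarity by the population Frank–Wolfe gap
$$\mathrm{FW}(\theta)=\max_{\|\theta'\|_\infty\le1/\lambda}\langle\nabla\mathcal L_{\mathcal D}(\theta),\theta-\theta'\rangle .$$
On the ball $\|\theta\|_\infty\le1/\lambda$, it vanishes exactly at the KKT points of $\mathcal L_{\mathcal D}$.

**Theorem 4.6 (AdamW optimizes the population loss).** Under Condition 4.5, $\|\theta_t\|_\infty\le1/\lambda+C\eta\Lambda$ for all $t$, and
$$\frac1T\sum_{t<T}\mathbb E|\mathrm{FW}(\theta_t)|\le C\Big[\mathcal E+\frac{\bar M_B+\sqrt B}{B}+\nu+\epsilon d_H+\eta(\Lambda+RN)+\frac1{\eta T}\Big].$$
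Here $C$ depends only on $L,\chi,\lambda,\beta_1,\beta_2$. If $\mathcal L_{\mathcal D}$ is convex, the right side also bounds the average expected excess test loss over the best point of the ball.

The second term falls with $B$, since $\bar M_B\le\sqrt{B|H|}$, while the first grows with $B$. The next theorem shows that the restriction imposed by the first term is real.

Let $\zeta$ be any symmetric random variable with $|\zeta|\le1$. Let $\xi=(a/d)(\zeta_1,\dots,\zeta_d)$, with independent copies of $\zeta$ and $a\ge1$. Draw a uniform label $y\in\{\pm1\}$ and, independently, set
$$yx=(1,\xi)\ \text{ with probability }0.9,\qquad yx=(-1,0)\ \text{ with probability }0.1.$$

**Theorem 4.7 (Critical batch size).** Train one neuron on this distribution as in Section 4.2, with the logistic loss and $\epsilon=1/d$. Fix $\lambda,\beta_1,\beta_2$. Let $n,B\to\infty$ with $n^2a^2\le d\le n^{O(1)}$, where $a$ and the law of $\zeta$ may vary with $n$. For sufficiently small $\eta$ and then sufficiently large $T$, the average test error $\frac1T\sum_{t<T}\mathbb E\,\mathrm{err}_{\mathcal D}(w_t)$ is

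- at most $0.1+o(1)$ if $M_B=o(n/\log n)$ and $B=o(n/\log^2n)$;
- at least $0.9-o(1)$ if $M_B=\omega(n)$.

For dense noise $\zeta=\pm1$, the transition is at $B\approx(n/\mathbb E\|\xi\|_1)^2$. For very sparse noise it is at $B\approx n/\mathbb E\|\xi\|_1$.

## 5 Proof Outline of the Main Results

Theorem 4.1 has three steps.

**Step I: Compression.** A filter gradient is a linear combination of the patches in the current batch. Adam forgets gradients older than $\tau$ steps. Each filter update is therefore described, to high accuracy, by $k$ indices and $kP$ rounded coefficients. The rest of the network and the earlier history affect only these coefficients.

**Step II: Masking.** When evaluating example $i$, delete from (2) every update that remembers $i$. Each update is deleted for at most $k$ examples. The total cost has order $(M_k+\rho k)/n$. This term measures memorization.

**Step III: Voting.** For a fixed description, an update is independent of the examples on which it is now evaluated. A union bound over descriptions costs $\rho\sqrt{kP\Lambda/n}$. Convex combinations do not increase Rademacher complexity, so the number of steps does not matter. Contraction carries the bound through the network.

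The lower bounds come from the periodic steady state of Adam under the cyclic order. For Theorem 4.6 we apply the same argument to $|\langle w_r,\xi_p\rangle|$. It shows that $\xi$ has little effect even on training examples, so the core gradients stay close to population gradients.

## 6 Conclusion and Limitation

The batch size acts on Adam as a capacity constraint. Up to the memory length $\tau$, the worst-case gap is set by the complexity of one batch and the number of batches per epoch.

Several limitations remain. We do not treat an $\ell_2$ penalty added to the gradient, which destroys the short memory of the updates. The constants grow exponentially with depth and are unlikely to be numerically useful at default hyperparameters. The lower bounds use one neuron, so they do not show that the dependence on $L$ or $P$ is optimal. For nonconvex networks, Theorem 4.6 gives stationarity and not global optimality.

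## Appendix A: Preliminaries

### A.1 Probabilistic Tools

We use symmetrization and the inequalities of Hoeffding, Chernoff and McDiarmid in their standard forms. We also use three further facts, with $q\ge1$.

- **Contraction** (Ledoux and Talagrand, 1991, Theorem 4.12). If the $\phi_i$ are 1-Lipschitz and vanish at $0$, and $\mathcal V\subset\mathbb R^n$ is bounded, then $\|\sup_{a\in\mathcal V}|\sum_i\sigma_i\phi_i(a_i)|\|_{L_q}\le2\|\sup_{a\in\mathcal V}|\sum_i\sigma_ia_i|\|_{L_q}$.
- **Maxima.** If $X_1,\dots,X_Q$ have sub-Gaussian norm at most $b$, then $\|\max_j|X_j|\|_{L_q}\le Cb\sqrt{\log Q+q}$.
- **Khintchine's inequality.** $\mathbb E|\sum_i\sigma_ia_i|\ge\|a\|_2/\sqrt2$.

### A.2 The Update Map

For a bounded real sequence $h=(h_0,h_1,\dots)$, define
$$m(h)=(1-\beta_1)\sum_l\beta_1^lh_l,\qquad \|h\|_\beta^2=(1-\beta_2)\sum_l\beta_2^lh_l^2,\qquad \Phi(h)=\frac{m(h)}{\|h\|_\beta+\epsilon}.$$
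Then $U_t=\Phi(g_t,g_{t-1},\dots)$ coordinate-wise, with $g_t=0$ for $t\le0$. Note that
$$\|h\|_\beta\le\sqrt{1-\beta_2}\sum_l\beta_2^{l/2}|h_l|, \tag{4}$$
and that the coefficients on the right sum to at most $K:=2/\sqrt{1-\beta_2}$.

**Lemma A.1.** For all bounded $h,h'$ and all $\mu\in\mathbb R$,
$$|\Phi(h)|\le\kappa,\qquad |\Phi(h)-\Phi(h')|\le\frac{2\kappa\|h-h'\|_\beta}{\|h\|_\beta+\epsilon},\qquad \mu\Phi(h)\ge|\mu|-\epsilon-2\kappa\|h-\mu\mathbf 1\|_\beta .$$

*Proof.* Jensen's inequality and $\beta_1\le\beta_2$ give $|m(h)|\le\kappa\|h\|_\beta$, which proves the first claim. The second follows from
$$\Phi(h)-\Phi(h')=\frac{m(h-h')+\Phi(h')(\|h'\|_\beta-\|h\|_\beta)}{\|h\|_\beta+\epsilon}.$$
For the third, apply the second to the pair $(\mu\mathbf 1,h)$ and use $\mu\Phi(\mu\mathbf 1)=\mu^2/(|\mu|+\epsilon)\ge|\mu|-\epsilon$. ∎

The next lemma adapts an argument of Xie and Li (2024).

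**Lemma A.2.** Suppose $\lambda>0$, $\eta_t=\eta$, $\|\theta_0\|_\infty\le1/\lambda$ and $\|g_t\|_\infty\le\Gamma$. Then $\|\theta_T\|_\infty\le1/\lambda+C_\beta\eta\log(1+\Gamma/\epsilon)$.

*Proof.* Fix a coordinate and put $V_t=v_t+\epsilon^2$, with $V_t=\epsilon^2$ for $t\le0$. Then $(1-\beta_2)(g_t^2+\epsilon^2)=V_t-\beta_2V_{t-1}$. By Jensen's inequality,
$$U_t^2\le\kappa^2\sum_{l\ge0}\beta_1^l\frac{V_{t-l}-\beta_2V_{t-l-1}}{V_t}=\kappa^2\Big[1-(\beta_2-\beta_1)\sum_{l\ge1}\beta_1^{l-1}\frac{V_{t-l}}{V_t}\Big].$$
Using $u\ge1+\log u$, we obtain
$$U_t^2\le1+\kappa^2(\beta_2-\beta_1)\sum_{l\ge1}\beta_1^{l-1}(\log V_t-\log V_{t-l}).$$
Over any interval of times, the sum of $\log V_t-\log V_{t-l}$ is at most $2l\log(1+\Gamma/\epsilon)$. Since $|U_t|-1\le(U_t^2-1)/2$, every interval sum of $|U_t|-1$ is at most $C_\beta\log(1+\Gamma/\epsilon)$. The weights $\alpha_1,\dots,\alpha_T$ increase to $\eta$, so summation by parts gives $\sum_t\alpha_t(|U_t|-1)\le C_\beta\eta\log(1+\Gamma/\epsilon)$. Now use (2) and $\alpha_0/\lambda+\sum_{t\ge1}\alpha_t=1/\lambda$. ∎

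### A.3 Periodic Gradients

Extend $\gamma=(\gamma_1,\dots,\gamma_N)\in\mathbb R^N$ periodically. Put $h^{(b)}=(\gamma_b,\gamma_{b-1},\dots)$ and $\Psi(\gamma)=\sum_{b=1}^N\Phi(h^{(b)})$. For vectors $\gamma_b$, apply $\Psi$ coordinate-wise.

**Lemma A.3.**

(i) $\Psi(\gamma)=\sum_bq_b\gamma_b$, where $q_b$ depends only on $|\gamma_1|,\dots,|\gamma_N|$. Moreover $q_b\ge(1-\beta_1)/(\|h^{(b)}\|_\beta+\epsilon)$ and $q_b|\gamma_b|\le K$.

(ii) If $w_0=0$, $\eta_t=\eta$, $\lambda>0$ and $-g_t=\gamma_t$ for $t\ge1$, then $w_t=(1-(1-\lambda\eta)^t)\Psi(\gamma)/(N\lambda)+O(\eta)$, uniformly in $t$.

(iii) If the $\gamma_b\in\mathbb R^d$ are independent, bounded and symmetric, then
$$\mathbb E\Big\langle\sum_b\gamma_b,\Psi(\gamma)\Big\rangle\ge\frac{1-\beta_1}{K}\Big(\sum_b\mathbb E\|\gamma_b\|_1-Nd\epsilon\Big).$$

*Proof.* (i) Collecting terms gives $q_b=(1-\beta_1)\sum_l\beta_1^l/(\|h^{(b+l)}\|_\beta+\epsilon)$. The term $l=0$ gives the lower bound. For the upper bound, use $\|h^{(b+l)}\|_\beta\ge\sqrt{1-\beta_2}\,\beta_1^{l/2}|\gamma_b|$.

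(ii) By Lemma A.1, $-U_t=\Phi(h^{(t)})+O(\beta_2^{t/2})$. Hence the partial sums of $-U_t-\Psi(\gamma)/N$ are bounded. Sum (2) by parts.

(iii) In each coordinate, the signs of the nonzero $\gamma_b[j]$ are independent and uniform given their magnitudes. Cross terms therefore vanish. By (i), the left side is at least
$$(1-\beta_1)\sum_{b,j}\mathbb E\frac{\gamma_b[j]^2}{\|h^{(b)}[j]\|_\beta+\epsilon}.$$
Put $S=\sum_b\mathbb E\|\gamma_b\|_1$. By Cauchy–Schwarz and (4), the sum is at least $S^2/(KS+Nd\epsilon)\ge(S-Nd\epsilon)/K$. ∎

## Appendix B: Proofs

### B.1 Proof of Theorem 4.1

The proof uses only the following two properties of training.

- **(F1)** Each filter follows (1) with gradients $g_{t,r}=B^{-1}\sum_{i\in I_t}\sum_pc_{t,r,i,p}\,x_{i,p}$. The coefficients are arbitrary functions of $\mathcal S$, bounded in absolute value by $G$.
- **(F2)** The other entries of $\theta_T$ are arbitrary functions of $\mathcal S$, bounded in absolute value by $A$.

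Condition on the batches. Draw $2n$ independent examples $z_i^s$, for $i\in[n]$ and $s=\pm1$, and independent signs $\sigma_i$. Train on $(z_i^{\sigma_i})_i$. The unused examples form an independent sample, so Jensen's inequality gives
$$\|\mathcal L_{\mathcal D}(\theta_T)-\mathcal L_{\mathcal S}(\theta_T)\|_{L_q}\le\frac1n\sum_{s=\pm1}\Big\|\sum_i\sigma_i\,\ell(f(\theta_T;x_i^s),y_i^s)\Big\|_{L_q}. \tag{5}$$
Here we have subtracted a constant so that $\ell(0,y)=0$.

**Step I: Compression.** A *word* $\omega$ has $k$ slots $(l,b)$, with $0\le l<\tau$ and $b\in[B]$. Each slot holds an index $(i,s)$ and $P$ coefficients $c_p\in Ge^{-\Lambda}\mathbb Z\cap[-G,G]$. The number of words is at most $(2n)^k(3e^\Lambda)^{kP}\le e^{3kP\Lambda}$.

For $l<\tau$, let $h_l$ be the average of $\sum_pc_px^s_{i,p}$ over the slots $(l,b)$. Put $h_l=0$ for $l\ge\tau$, and define $u_\omega=\Phi(h)/\kappa\in[-1,1]^d$. Let $J(\omega)$ be the set of $i$ that occur in $\omega$. For a fixed word, $u_\omega$ depends only on the examples $z_i^{\pm1}$ with $i\in J(\omega)$. It does not depend on $\sigma$.

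Let $J_t$ be the union of the batches $I_{t'}$ with $\max\{0,t-\tau\}<t'\le t$. Form a word $\omega(t,r)$ from the last $\tau$ gradients of filter $r$, rounding their coefficients toward zero. If $t<\tau$, fill the spare slots with an index from $I_t$ and zero coefficients. Then $J(\omega(t,r))=J_t$.

Gradient entries are at most $GPR$ in absolute value, and $\beta_2^{\tau/2}\le e^{-\Lambda}$. Thus truncation and rounding each change a coordinate's history by at most $GPRe^{-\Lambda}$ in $\|\cdot\|_\beta$. Lemma A.1 yields
$$\|U_{t,r}-\kappa u_{\omega(t,r)}\|_\infty\le\frac{4\kappa GPRe^{-\Lambda}}{\epsilon}=\frac{\kappa}{nR}. \tag{6}$$

**Step II: Masking.** Fix $s$ and write $x_i=x_i^s$, $y_i=y_i^s$. Define masked source values
$$\tilde a_{r,p}(i)=\alpha_0\langle w_{r,0},x_{i,p}\rangle-\kappa\sum_{t\ge1}\alpha_t\mathbf 1\{i\notin J_t\}\langle u_{\omega(t,r)},x_{i,p}\rangle .$$
Let $\tilde f(i)$ be the output of the trained network on these source values. By (2) and (6),
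$$\sum_i|\langle w_{r,T},x_{i,p}\rangle-\tilde a_{r,p}(i)|\le\kappa\sum_{t\ge1}\alpha_t(1+Y_{t,p}),\qquad Y_{t,p}=\sup_{u\in[-1,1]^d}\sum_{i\in J_t}|\langle u,x_{i,p}\rangle| .$$
The set $J_t$ is deterministic, with $|J_t|\le\min\{k,n\}\le\sqrt{kn}$. Also $\mathbb E|\langle u,x_p\rangle|\le2\rho$. Symmetrization and contraction give $\mathbb EY_{t,p}\le2\rho\sqrt{kn}+4M_k$. McDiarmid's inequality gives $\|Y_{t,p}\|_{L_q}\le\mathbb EY_{t,p}+CR\sqrt{kq}$.

Let $\pi_{r,p}$ be the sum, over paths from $(r,p)$ to the output, of the product of the edge caps. The output is $\pi_{r,p}$-Lipschitz in this source, and $A\sum_{r,p}\pi_{r,p}\le\Pi$. Therefore
$$\frac1n\Big\|\sum_i|f(\theta_T;x_i)-\tilde f(i)|\Big\|_{L_q}\le C\Pi\Big(\mathcal E+\frac{R\sqrt{kq}}n\Big), \tag{7}$$
and the last term can be omitted when $q=1$.

**Step III: Voting.** For a fixed word, put $X_{\omega,p}=\sum_{i\notin J(\omega)}\sigma_i\langle u_\omega,x_{i,p}\rangle$. Given the examples indexed by $J(\omega)$, the summands are independent and symmetric, with sub-Gaussian norm at most $C\rho$. So $X_{\omega,p}$ has sub-Gaussian norm at most $C\rho\sqrt n$. The same holds for $\sum_i\sigma_i\langle u_r^0,x_{i,p}\rangle$, where $u_r^0=w_{r,0}/\|\theta_0\|_\infty$, or $u_r^0=0$ if $\theta_0=0$.

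We now define sets $\mathcal V_v\subset\mathbb R^n$ that depend on the $2n$ examples but not on $\sigma$.

- For a source $(r,p)$, take $A$ times the symmetric convex hull of $(\langle u_r^0,x_{i,p}\rangle)_i$ and all the vectors $(\mathbf 1\{i\notin J(\omega)\}\langle u_\omega,x_{i,p}\rangle)_i$.
- For the constant source, take $\{\mathbf 1\}$.
- For any other node, take all vectors $\phi_v(\sum_{e:v'\to v}b_ea_e)$ with $a_e\in\mathcal V_{v'}$ and $|b_e|\le\mathrm{cap}(e)$.

By construction $\tilde a_{r,p}\in\mathcal V_{(r,p)}$. By (F2), $\tilde f$ belongs to the set of the output node.

Put $Z_v=\|\sup_{a\in\mathcal V_v}|\langle\sigma,a\rangle|\|_{L_q}$. At a source, the bound on maxima gives
$$Z_v\le C\,\mathrm{cap}(v)\,\rho\sqrt{n(kP\Lambda+q)}.$$
At other nodes, contraction conditional on the examples gives $Z_v\le2\sum_{e:v'\to v}\mathrm{cap}(e)Z_{v'}$. Iterating, and contracting once more for the loss, gives
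$$\frac1n\Big\|\sum_i\sigma_i\ell(\tilde f(i),y_i)\Big\|_{L_q}\le C2^L\Pi\rho\sqrt{\frac{kP\Lambda+q}{n}}. \tag{8}$$

Insert (7) and (8) into (5). Taking $q=1$ proves the first claim. Taking $q=\log(1/\delta)$ and using $\mathbb P(|X|>e\|X\|_{L_q})\le e^{-q}$ proves the second. ∎

**Remark B.1.** Clipping the gradient norm preserves (F1) and (F2). Bias correction replaces $\Phi(h)$ by $\frac{b_t}{1-\beta_1^t}\Phi(h/b_t)$, where $b_t=\sqrt{1-\beta_2^t}$. The proof then applies with $G/\sqrt{1-\beta_2}$ in place of $G$, and with each $\alpha_t$, $t\ge1$, multiplied by $b_t/(1-\beta_1^t)$.

### B.2 Proof of Theorem 4.3

In all three parts the iterates are bounded by $\kappa/\lambda$, so Fatou's lemma lets us take the limits in $T$ and $\eta$ for each sample separately.

**Part (a).** The negative batch gradients $\gamma_b=B^{-1}\sum_{i\in I_b}y_ix_i$ are independent and symmetric, with $\mathbb E\|\gamma_b\|_1=M_B/B$. We have $\mathcal L_{\mathcal D}=0$ and $\mathcal L_{\mathcal S}(w)=-N^{-1}\langle\sum_b\gamma_b,w\rangle$. Lemma A.3(ii) and (iii) give
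$$\mathrm{Gap}\ge\frac{\mathbb E\langle\sum_b\gamma_b,\Psi(\gamma)\rangle}{N^2\lambda}\ge\frac{1-\beta_1}{K}\cdot\frac{M_B-Bd\epsilon}{\lambda n}\ge c_\beta\frac{M_B}{\lambda n}.$$

**Part (b).** We use a double-well loss that amplifies a small empirical drift. Let $V=\max\{1,\lfloor B/(32\log n)\rfloor\}$, so that $B/(64\log n)\le V\le B$. Let $x$ be uniform on the standard basis of $\mathbb R^V$, and let $y$ be independent and uniform on $[-1,1]$. With $a=(1-\beta_1)/(36\lambda)$ and $0<\vartheta<a$, set
$$W(f)=\big|\max\{|f|,\vartheta\}-a\big|,\qquad \ell(f,y)=\tfrac13(2W(f)-yf).$$
At the kinks take $W'(\pm\vartheta)=0$ and $W'(\pm a)=\pm1$.

Let $\mathcal A$ be the event that every basis vector occurs between $B/(2V)$ and $2B/V$ times in every batch. It is certain if $V=1$. Otherwise Chernoff's bound gives $\mathbb P(\mathcal A)\ge1-2n^{-3}\ge1/2$. Condition on inputs in $\mathcal A$ and fix a coordinate $j$, with weight $w$. Put
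$$\gamma_b=\frac1{3B}\sum_{i\in I_b:\,x_i=e_j}y_i,\qquad \Psi=\Psi(\gamma).$$
The map $\Psi$ is continuous, analytic on each open orthant, and nonzero on the punctured coordinate axes. Its zero set is therefore null, and $\Psi\ne0$ almost surely.

*Dynamics.* We claim that if $|\Psi|>N\lambda\vartheta$, then for small $\eta$ the weight eventually stays within $O(\eta)$ of $a\,\mathrm{sgn}\Psi$. By symmetry assume $\Psi>0$.

Every gradient satisfies $|g_t|\le2/V$, so $\sqrt{v_t}+\epsilon\le3/V$. When $w>\vartheta$, the negative gradient has magnitude at least $1/(6V)$. It is positive for $w<a$ and negative for $w\ge a$.

While $|w|\le\vartheta$ we have $-g_t=\gamma_t$. By Lemma A.3(ii), for small $\eta$ the weight leaves $[-\vartheta,\vartheta]$ on the right. At that step $-m_t>0$. From then until $w$ reaches $a$, we have $-m_t\ge(1-\beta_1)/(6V)$ and hence $-U_t\ge2\lambda a$. So $w$ does reach $a$.

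Choose $l_0\ge1$ with $\beta_1^{l_0}\le1/26$. After $l_0$ consecutive steps on one side of $a$, with $w>\vartheta$, the value $-m_t$ points toward $a$ and has magnitude at least $1/(12V)$. Then $|U_t|\ge1/36\ge\lambda a$, so the full step points toward $a$. Each step has length at most $2\kappa\eta$, which proves the claim.

*Correlation.* Put $\varsigma=(BV)^{-1/2}\ge\epsilon$. We show that
$$\mathbb E\Big[\mathrm{sgn}(\Psi)\sum_b\gamma_b\Big]\ge c_\beta\,\varsigma\sqrt N. \tag{9}$$
Each $\gamma_b$ is symmetric and log-concave, with variance in $[\varsigma^2/54,\,2\varsigma^2/27]$. A log-concave density is at most the reciprocal of its standard deviation. Hence $\mathbb P(|\gamma_b|<\delta\varsigma)\le15\delta$ for all $\delta>0$. Markov's inequality gives $\mathbb P(\|h^{(b)}\|_\beta>\varsigma)\le1/4$.

Let $r_b=q_b|\gamma_b|\le K$. With probability at least $1/2$, both $|\gamma_b|\ge\varsigma/60$ and $\|h^{(b)}\|_\beta\le\varsigma$ hold. Lemma A.3(i) then gives $\mathbb Er_b\ge(1-\beta_1)/240$.

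Condition on the magnitudes $|\gamma_b|$ and put $\iota_b=\mathbb E[\mathrm{sgn}(\gamma_b)\,\mathrm{sgn}(\Psi)]$. Since $\Psi=\sum_br_b\,\mathrm{sgn}(\gamma_b)$, monotonicity gives $\iota_b\ge0$. Bessel's inequality gives $\sum_b\iota_b^2\le1$. Khintchine's inequality gives $\sum_br_b\iota_b=\mathbb E|\Psi|\ge\sum_br_b/\sqrt{2N}$. If $Z$ counts the $b$ with $|\gamma_b|<\delta\varsigma$, then
$$\sum_b|\gamma_b|\iota_b\ge\frac{\delta\varsigma}{K}\sum_{b:|\gamma_b|\ge\delta\varsigma}r_b\iota_b\ge\frac{\delta\varsigma}{K}\Big(\frac{\sum_br_b}{\sqrt{2N}}-K\sqrt Z\Big).$$
Since $\mathbb E\sqrt Z\le\sqrt{15\delta N}$, a sufficiently small $\delta=c_\beta$ proves (9).

*Conclusion.* At the weights $w[j]=a\,\mathrm{sgn}\Psi[j]$, the term $W$ vanishes. The gap there equals $\frac aN\sum_{j,b}\gamma_b[j]\,\mathrm{sgn}\Psi[j]$. By (9), its mean given inputs in $\mathcal A$ is at least $c_\beta aV\varsigma/\sqrt N=c_\beta a\sqrt{V/n}$. Given $\mathcal A$, the probability that some $|\Psi[j]|\le N\lambda\vartheta$ tends to zero with $\vartheta$. Choosing $\vartheta$ small proves (b).

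**Part (c).** Let $d=\lfloor\sqrt s/\epsilon\rfloor\ge2ns$ and $\mu=\sqrt s/d\in[\epsilon,2\epsilon]$. Draw tokens $j_1,\dots,j_s$ independently and uniformly from $[d]$. With an independent uniform label $y=\pm1$, put
$$yx=s^{-1/2}\sum_{l=1}^se_{j_l}-\mu\mathbf 1 .$$
Then $\mathcal L_{\mathcal D}=0$ and $R=2\sqrt s$. Hoeffding's lemma shows that $\rho=2$ is valid.

A gradient entry equals $\mu$ if its token is absent from the batch. Otherwise it is at most $-1/(2B\sqrt s)\le-\mu$. In the periodic steady state, every coordinate therefore has $m\le\mu$ and $\sqrt v\ge\mu$. Its update is at most $U^*=\mu/(\mu+\epsilon)\ge1/2$, with equality for tokens that never occur.

Let $\tau_0=\log(1/\epsilon)/(2(1-\beta_2))$. For $l\le\tau_0$ we have $\beta_2^l\ge\epsilon$. So $l$ steps after an occurrence of a token,
$$\sqrt v\ge\frac{\sqrt{(1-\beta_2)\epsilon}}{2B\sqrt s}\ge8\epsilon,$$
and the update is at most $1/4$. By Lemma A.3(ii), the limiting weights are $-U^*\mathbf 1/\lambda+\Delta$. Here $\Delta$ vanishes on unseen tokens and is at least $\min\{1,\tau_0/N\}/(4\lambda)$ on seen ones.

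Let $\Sigma$ be the sum of $\Delta$ over the $ns$ token occurrences in $\mathcal S$. Since $\langle\mathbf 1,x\rangle=0$, the limiting gap is
$$\frac{\Sigma}{n\sqrt s}-\mu\sum_j\Delta[j]\ge\Big(1-\frac{ns}d\Big)\frac{\Sigma}{n\sqrt s}\ge\frac{\sqrt s}{8\lambda}\min\Big\{1,\frac{\tau_0}{N}\Big\}.$$
Finally $\Lambda\le2\log(1/\epsilon)$, so $\tau\le9\tau_0$. ∎

### B.3 Proof of Corollary 4.4

The lower bounds are parts (a) and (b) of Theorem 4.3. For (i), Khintchine's inequality and Cauchy–Schwarz give $M_B\ge\sqrt{B/2}\,\mathbb E\|x\|_1\ge\rho\sqrt{Bn/2}$. Hence the first term of (3) dominates up to a constant. For (ii), use (3) with $\rho=1$ and $M_B\le B$. SGD keeps $\|w\|_2\le1/\lambda$, so symmetrization and contraction bound its gap by $4/(\lambda\sqrt n)$. ∎

### B.4 Proof of Theorem 4.6

Here $C$ may depend on $L,\chi,\lambda,\beta_1,\beta_2$. All iterates lie in $\Theta=\{\|\theta\|_\infty\le\kappa/\lambda\}$. Write $\ell(\theta;x)=\ell(f(\theta;x),y)$. Let $\bar{\mathcal L}$ and $\bar{\mathcal L}_I$ be the population and batch losses on the inputs $\bar x$.

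**Lemma B.2.** The following hold for $\theta\in\Theta$ and $\|u\|_\infty\le1$.

(i) The first and second derivatives of $\ell(\theta;\bar x)$ in direction $u$ are bounded by $C$.

(ii) There are fixed $\pi'_{r,p}\ge0$ with $\sum_{r,p}\pi'_{r,p}\le C$ such that
$$|\langle\nabla\ell(\theta;x)-\nabla\ell(\theta;\bar x),u\rangle|\le\sum_{r,p}\pi'_{r,p}\big(|\langle w_r,\xi_p\rangle|+|\langle u_r,\xi_p\rangle|\big).$$

(iii) For a fixed batch $I$, $\ \mathbb E\sup_{\theta\in\Theta}\|\nabla\bar{\mathcal L}_I(\theta)-\nabla\bar{\mathcal L}(\theta)\|_1\le C(\bar M_B+\sqrt B)/B$.

*Proof.* Treat $\ell(\cdot,y)-\ell(0,y)$ as a final activation. Let $z_v$ be the argument of $\phi_v$, and let dots denote derivatives in direction $u$. With $u_e=0$ on fixed edges,
$$\dot z_v=\sum_{e:v'\to v}\chi_e(u_ea_{v'}+\theta_e\dot a_{v'}),\qquad \dot a_v=\phi_v'(z_v)\dot z_v .$$

(i) On $\bar x$, the source values and their first two derivatives are bounded. Induction over depth gives the same at every node.

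(ii) Let $D_v=|a_v(x)-a_v(\bar x)|+|\dot a_v(x)-\dot a_v(\bar x)|$. We have
$$|\dot a_v(x)-\dot a_v(\bar x)|\le|\dot z_v(x)-\dot z_v(\bar x)|+|z_v(x)-z_v(\bar x)|\,|\dot z_v(\bar x)| .$$
With (i), this gives $D_v\le C\sum_{e:v'\to v}|\chi_e|D_{v'}$. At a source, $D_{(r,p)}=|\langle w_r,\xi_p\rangle|+|\langle u_r,\xi_p\rangle|$. Iterate.

(iii) Let $Q_v$ be the sum of $\mathbb E\sup_{\theta,u}|\sum_{i\in I}\sigma_ia_v(\bar x_i)|$ and the same quantity for $\dot a_v$. At the sources, $Q_v\le C(\bar M_B+\sqrt B)$. At other nodes, write
$$\dot a_v=\phi_v'(0)\dot z_v+(\phi_v'(z_v)-\phi_v'(0))\dot z_v .$$
Both factors of the last product are bounded, and $4bb'=(b+b')^2-(b-b')^2$. Contraction therefore gives $Q_v\le C\max_{v'\to v}Q_{v'}$. Since the $\ell_1$ norm is a supremum over $u$, symmetrization finishes the proof. ∎

The same recursion on $x$ gives $\|g_t\|_\infty\le CR$. The bound on $\|\theta_t\|_\infty$ now follows from Lemma A.2.

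**Core gradients are accurate.** Let $g_t^H$ be the core part of $g_t$, and put $e_t=\|g_t^H-\nabla\bar{\mathcal L}(\theta_{t-1})\|_1$. For $u$ supported on the core, $\langle u_r,\xi_p\rangle=0$. Parts (ii) and (iii) give
$$\mathbb Ee_t\le C\frac{\bar M_B+\sqrt B}{B}+\sum_{r,p}\pi'_{r,p}\,\mathbb E\,\frac1B\sum_{i\in I_t}|\langle w_{r,t-1},\xi_{i,p}\rangle| .$$
Replace $w_{r,t-1}$ by its value $w_r$ at the start of the epoch. This costs at most $C\eta NR$. Averaging over the epoch turns the batch average into $n^{-1}\sum_i|\langle w_r,\xi_{i,p}\rangle|$.

AdamW acts coordinate-wise, so the part of $w_r$ outside $H$ satisfies (F1) with inputs $\xi$ and labels $(\bar x,y)$. Restricting the inputs does not increase $R$, $\rho$ or $M_k$. Apply Section B.1 to the single node $(r,p)$ with the loss $|f|$. It gives $\mathbb E\,n^{-1}\sum_i|\langle w_r,\xi_{i,p}\rangle|\le C(\nu+\mathcal E)$. Hence
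$$\frac1T\sum_{t=1}^T\mathbb Ee_t\le C\Big(\frac{\bar M_B+\sqrt B}{B}+\nu+\mathcal E+\eta RN\Big). \tag{10}$$

**Descent.** Put $\mu_t=\nabla\bar{\mathcal L}(\theta_{t-1})$, which is supported on the core. By (i) and polarization, $\nabla\bar{\mathcal L}$ is $C$-Lipschitz from $\ell_\infty$ to $\ell_1$ on $\Theta$. So $\|g^H_{t-l}-\mu_t\|_1$ is at most $e_{t-l}+C\eta l$ for $l<t$, and at most $C$ for $l\ge t$. Summing the third inequality of Lemma A.1 over the core, and using (4), gives
$$\langle\mu_t,U_t\rangle\ge\|\mu_t\|_1-\epsilon d_H-C\Big(\sum_{l<t}\beta_2^{l/2}e_{t-l}+\eta+\beta_2^{t/2}\Big).$$
Taylor's theorem gives
$$\bar{\mathcal L}(\theta_t)\le\bar{\mathcal L}(\theta_{t-1})-\eta\langle\mu_t,U_t+\lambda\theta_{t-1}\rangle+C\eta^2 .$$
The Frank–Wolfe gap of $\bar{\mathcal L}$ at $\theta_{t-1}$ is $F_t=\|\mu_t\|_1/\lambda+\langle\mu_t,\theta_{t-1}\rangle$. Since $\bar{\mathcal L}$ varies by at most $C$ on $\Theta$, telescoping yields
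$$\frac1T\sum_{t=1}^TF_t\le C\Big(\frac1{\eta T}+\eta+\epsilon d_H+\frac1T\sum_{t=1}^Te_t\Big).$$

The bound on $\|\theta_t\|_\infty$ gives $F_t\ge-C\eta\Lambda$, so $|F_t|\le F_t+C\eta\Lambda$. Part (ii) gives $\|\nabla\mathcal L_{\mathcal D}-\nabla\bar{\mathcal L}\|_1\le C\nu$ on $\Theta$, so $|\mathrm{FW}(\theta_{t-1})-F_t|\le C\nu$. Together with (10), this proves the bound. For convex $\mathcal L_{\mathcal D}$, the excess loss at $\theta$ is at most $\mathrm{FW}(\theta)$. ∎

### B.5 Proof of Theorem 4.7

Write $w[0]$ for the signal weight and $\ell(u)=\log(1+e^{-u})$. Constants may depend on $\lambda,\beta_1,\beta_2$. Since $\|\xi\|_2\le1/n$, we have $\nu\le1/n$ and $\rho=O(1)$. Also $\Lambda=O(\log n)$. On a fresh example, the noise changes the margin by $O(1/n)$ in mean absolute value. It therefore suffices to locate $w[0]$.

**Small batches.** Apply Theorem 4.6 with $H=\{0\}$. By (3), the average of $\mathbb E|\mathrm{FW}(w_t)|$ is $o(1)$.

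Let $\psi(u)=0.9\ell(u)+0.1\ell(-u)$ and $u^*=\min\{1/\lambda,\log9\}$. The function $\psi$ is strictly decreasing up to $u^*$. Convexity and Jensen's inequality give
$$\mathrm{FW}(w)\ge\mathcal L_{\mathcal D}(w)-\psi(u^*)\ge\psi(w[0])-\psi(u^*).$$
Thus $w_t[0]>u^*/2$ outside an expected $o(1)$ fraction of times. The average test error is at most $0.1+o(1)$.

**Large batches.** Put $M'=a\,\mathbb E|\zeta_1+\dots+\zeta_B|$. Since $M_B\le\sqrt B+M'$, we have $M'/n\to\infty$. Call an example *typical* if $yx=(1,\xi)$. We show that the typical examples are memorized, after which the others drive $w[0]$ negative.

*A uniform bound.* Draw a vector $\xi_i$ for every $i$, typical or not. For $c\in[0,1]^n$ with mean $\bar c$, put
$$\gamma_b(c)=\frac1B\sum_{i\in I_b}c_i\xi_i,\qquad Q(c)=\frac1{N^2}\Big\langle\sum_b\gamma_b(c),\Psi(\gamma(c))\Big\rangle .$$
The function $\mathbb E|\sum_{i\in I_b}c_i\zeta_i|$ is convex and invariant under permutations of its coefficients. So $\sum_b\mathbb E\|\gamma_b(c)\|_1\ge N\bar cM'/B$, and Lemma A.3(iii) gives $\mathbb EQ(c)\ge c_\beta\bar cM'/n-1$.

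The variable $Q(c)$ is a sum of $d$ independent terms bounded by $\kappa a/d$. By Hoeffding's inequality, $Q(c)\ge\mathbb EQ(c)-\kappa$ except with probability $e^{-n^2/2}$. By Lemma A.1, $Q$ is $3\kappa a^2$-Lipschitz in $\|c\|_\infty$. Take a union bound over a grid of mesh at most $1/(6a^2)$ and size $e^{O(n\log n)}$. With probability $1-o(1)$,
$$Q(c)\ge c_\beta\,\bar c\,M'/n-C\qquad\text{for all }c\in[0,1]^n. \tag{11}$$
Fix a sample satisfying (11). Below, $O(\cdot)$ may depend on everything except $\eta$ and time.

*Memorization.* Consider the epoch starting at time $t$. Put $c_i=-\ell'(y_i\langle w_t,x_i\rangle)$ for typical examples and $c_i=0$ for the others. The weights move by $O(\eta)$ per step. By Lemma A.1, the updates in this epoch are within $O(\eta+\beta_2^{t/2})$ of the periodic updates computed from the gradients at $w_t$.

Let $\mathcal L_+$ be $1/n$ times the total loss of the typical examples. Taylor's theorem gives
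$$\frac{\mathcal L_+(w_{t+N})-\mathcal L_+(w_t)}{\eta N}\le-Q(c)+\kappa+\lambda+O(\eta+\beta_2^{t/2}).$$
The first three terms come from the noise coordinates, the signal coordinate and weight decay. For the last of these we used $-u\ell'(u)\le1$. Since $\mathcal L_+\ge0$, summing over epochs and using (11) shows that the long-run average of $\bar c$ is at most $Cn/M'+O(\eta)$.

*The signal reverses.* Let $\hat p_b$ be the fraction of atypical examples in batch $b$, and let $\bar c_b$ be the mean of $c$ over that batch. The signal gradient at $w_t$ on this batch is $\hat p_bs_t-\bar c_b$, where $s_t=1/(1+e^{-w_t[0]})\ge1/(1+e^{\kappa/\lambda})$.

Apply the third inequality of Lemma A.1 with $\mu=0.1s_t$, and then (4). The long-run average of $1-U_t[0]$ is at most $\Delta+O(\eta)$, where
$$\Delta=C\Big(\epsilon+\frac n{M'}+\frac1N\sum_b|\hat p_b-0.1|\Big).$$
Since $\mathbb E|\hat p_b-0.1|\le B^{-1/2}$, we have $\mathbb E\Delta=o(1)$.

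Telescoping (1) shows that the time averages of $1+\lambda w_t[0]$ and $1-U_t[0]$ differ by a quantity tending to zero. Lemma A.2 gives $1+\lambda w_t[0]\ge-O(\eta)$. By Markov's inequality, $w_t[0]\le-1/(2\lambda)$ outside a long-run fraction $2\Delta+O(\eta)$ of times. Whenever this inequality holds, the test error is at least $0.9-o(1)$. Fatou's lemma completes the proof. ∎
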